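# Sharp limits on the even–odd splitting of the dominant eigenspace of a Toeplitz covariance matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvectors of a real $n\times n$ Toeplitz covariance matrix can be chosen even or odd, so an adaptive eigenspace algorithm can be split into two algorithms of half size. The benefit depends on how the $m$ dominant eigenvectors are shared between the halves. We determine how uneven this sharing can be. Suppose that $m\le n/3$ and that the gap below the $m$th eigenvalue is at least $e^{-L}$ times the width of the spectrum. When $L\to\infty$ and $L/n\to0$, the largest difference between the numbers of even and odd dominant eigenvectors is asymptotic to $\min\{m,(2/\pi^2)L\log(n/L)\}$. We then confine the signal and noise eigenvalues to two fixed bands, leave $n$ free, and find a threshold. If the gap between the bands is narrower than the noise band, all $m$ dominant eigenvectors can have the same parity. If it is wider, the largest difference is of order exactly $\log m$. These results give the worst-case number of angles needed by the split Givens parametrized algorithm when the parities are unknown.

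## 1. Introduction

Covariance matrices obtained by sampling a real stationary signal are symmetric Toeplitz. They therefore have an orthonormal eigenbasis of even (symmetric) and odd (skew-symmetric) vectors, which can be computed from two matrices of half size [4]. Delmas [5] used this to improve Regalia's Givens parametrized adaptive algorithm [14]. He attributed the improvement to a smaller number of angles and to a better separation of successive eigenvalues within each half. The split algorithm takes the parities of the wanted eigenvectors as given, and its advantage at higher orders is stated on the condition that the separation does increase. Both points concern the way the two half spectra are interleaved.

Earlier work on this interleaving falls into three groups. The first gives exact results. Delsarte and Genin [6] showed that the even and odd multiplicities of a single eigenvalue differ by at most one. Trench [16] proved interlacing for monotone spectral densities, and Landau [8] proved that any real spectrum can be realized with alternating parities. The second group fixes the spectral density and lets $n$ grow. The Toeplitz matrix with its rows reversed then has an asymptotically symmetric spectrum [1,9], which is a balance property up to $o(n)$ eigenvalues.

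The third group is the closest to our work. It applies when some number $\lambda$ lies below *all* even eigenvalues of the matrix $\Gamma$ and above *all* odd ones. Reversing the rows of $\Gamma-\lambda I$ then gives a positive definite Hankel matrix. Such a matrix is exponentially ill conditioned [2], and Beckermann and Townsend [3] showed that only $O(\log n\log(1/\delta))$ of its singular values exceed a fraction $\delta$ of the largest. For infinite Hankel operators, a balance condition on multiplicities is known without any sign assumption [10].

To our knowledge, the worst case over all Toeplitz covariance matrices has not been determined. The aim of this paper is to bound it with no assumption on the spectral density or on the order of the parities, and to construct matching examples. We obtain the sharp constant $2/\pi^2$ for small gaps (Result 2). For fixed signal and noise bands, we locate the threshold between a linear and a logarithmic worst case in $m$ (Result 3).

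Section 2 formulates the problem and Section 3 compares the even and odd spectra. Sections 4 and 5 treat a prescribed gap and prescribed bands, respectively. Section 6 returns to the adaptive algorithm. Three computations are deferred to the appendices.

We write $J$ for the matrix that reverses the coordinates, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Logarithms are natural.

## 2. Formulation of the problem

Let $\Gamma$ be a real symmetric Toeplitz matrix of order $n$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Adding a multiple of $I$ changes neither its eigenvectors nor its gaps. Positive definiteness is therefore no restriction, and all our examples give covariance matrices of stationary Gaussian autoregressive processes.

A vector is *even* if $Jx=x$ and *odd* if $Jx=-x$. Since $\Gamma$ commutes with $J$, it has an even and an odd spectrum. If $\lambda_m>\lambda_{m+1}$, the $m$ dominant eigenvalues consist of $m_+$ even and $m_-$ odd ones. We call
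$$\Delta=|m_+-m_-|$$
the *imbalance*. Alternating parities give $\Delta\le1$, but they are not the rule. For example, the matrix with first row $(5,1,0,4)$ has the even eigenvalues $(15\pm\sqrt{13})/2$ and the odd eigenvalues $(5\pm\sqrt{13})/2$.

We study two worst cases. First, $D(n,m,\delta)$ is the largest imbalance under the condition
$$\lambda_m-\lambda_{m+1}\ge\delta(\lambda_1-\lambda_n)>0. \tag{1}$$
Second, for fixed numbers $0<\nu<a<b<\Lambda$, $D_{\rm band}(m)$ is the largest imbalance over all orders $n>m$ under the condition
$$\lambda_1,\dots,\lambda_m\in[b,\Lambda],\qquad \lambda_{m+1},\dots,\lambda_n\in[\nu,a]. \tag{2}$$

## 3. Comparison of the even and odd spectra

The discrete Hilbert transform reverses the parity of a sequence and preserves its periodogram. It would identify the two spectra if it did not spread the sequence outside the observation window. We control this leakage with two known facts.

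### 3.1. Two known estimates

For any real symmetric Toeplitz matrix $T$ of order $n$, there is a real function $S$ such that
$$\|S\|_\infty\le3\|T\|,\qquad x^TTx=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\,|\hat x(\omega)|^2\,d\omega\quad(x\in\mathbb R^n), \tag{3}$$
where $\hat x(\omega)=\sum_jx_je^{ij\omega}$. Bounds of this kind are due to Rochberg [15] and to Nikolskaya and Farforovskaya [13]. A proof is included in Appendix A.

Next, let $C$ be a constant multiple of a Cauchy matrix $(1/(v_j-u_l))$, with $u_l\in[u,u']$, $v_j\in[v,v']$ and $u<u'<v<v'$. By Corollary 4.2 of [3],
$$\sigma_{r+1}(C)\le4\exp\Big(-\frac{\pi^2r}{\log(16\gamma)}\Big)\|C\|,\qquad \gamma=\frac{(v-u)(v'-u')}{(v-u')(v'-u)}. \tag{4}$$
Letting $v'\to\infty$ extends (4) to bounded matrices with infinitely many rows and finitely many columns, with $\gamma=(v-u)/(v-u')$. A similar use of such estimates for prolate sequences appears in [7].

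### 3.2. Transfer from one parity to the other

Let $T$ have spectral width $w=\lambda_1-\lambda_n>0$. After subtracting a multiple of $I$, we may assume that $\|T\|=w/2$. Fix an integer $0\le\ell<n/2$ and a number $0<\varepsilon\le1$, and set
$$r=1+\Big\lfloor\frac1{\pi^2}\log\frac{17}{\varepsilon}\,\log\frac{16n}{\ell+1}\Big\rfloor. \tag{5}$$
Let $T'$ be the central section of $T$, on the indices $\ell+1,\dots,n-\ell$. We extend vectors by zero to sequences on $\mathbb Z$ and define
$$(Hx)_j=\frac2\pi\sum_{l:\ j-l\ \text{odd}}\frac{x_l}{j-l}.$$
Then $\widehat{Hx}=i\,\mathrm{sign}(\omega)\,\hat x$, so $H$ is an isometry. Its kernel is odd, so it reverses parity about the point $(n+1)/2$.

Let $C$ be the block of $H$ with rows $j\ge n+1$ and columns $\ell+1\le l\le n-\ell$. Separating the even and odd values of $l$ writes $C$ as a direct sum of two Cauchy matrices of norm at most one. Their nodes lie in $[1,n-\ell]$ and $[n+1,\infty)$, so (4) applies with $\gamma=n/(\ell+1)$. By (5), there is a subspace $\mathcal V$ of codimension at most $2r$ in $\mathbb R^{n-2\ell}$ whose unit vectors satisfy $\|Cx\|<4\varepsilon/17$.

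Take an even or odd unit vector $x\in\mathcal V$ and put $u=Hx$. By symmetry, the part of $u$ outside $\{1,\dots,n\}$ has norm
$$s=\sqrt2\,\|Cx\|<\varepsilon/3.$$
Let $y$ be the normalized restriction of $u$ to $\{1,\dots,n\}$. It has the parity opposite to that of $x$, and $\langle u,y\rangle=\sqrt{1-s^2}$. Since $|\hat u|=|\hat x|$, relation (3) and the Cauchy–Schwarz inequality give
$$|x^TTx-y^TTy|\le\|S\|_\infty\|u-y\|\,\|u+y\|=2s\|S\|_\infty<\varepsilon w. \tag{6}$$

Suppose that $T'$ has $p$ eigenvalues of one parity that are at least $\lambda$. The span of their eigenvectors meets $\mathcal V$ in dimension at least $p-2r$. On this intersection, the linear map sending $x$ to the restriction of $Hx$ is injective, because $s<1$. By (6), the Rayleigh quotient of $T$ exceeds $\lambda-\varepsilon w$ on the image. The Courant–Fischer theorem now gives the following result.

**Result 1.** *Let $T$ be real symmetric Toeplitz of order $n$ and spectral width $w>0$, and let $0\le\ell<n/2$ and $0<\varepsilon\le1$. Suppose that its central section of order $n-2\ell$ has $p$ eigenvalues of one parity that are at least $\lambda$. Then $T$ has at least $p-2r$ eigenvalues of the other parity that exceed $\lambda-\varepsilon w$, where $r$ is given by (5).*

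## 4. Imbalance for a prescribed gap

### 4.1. Upper bound

Assume (1). Within each parity, the vectors vanishing on the first $\ell$ and last $\ell$ coordinates have codimension $\ell$. The central section therefore has at least $m_+-\ell$ even and $m_--\ell$ odd eigenvalues that are at least $\lambda_m$.

We apply Result 1 to both parities, with $\lambda=\lambda_m$ and $\varepsilon=\delta$. Since $\lambda_m-\delta w\ge\lambda_{m+1}$, we obtain $m_\mp\ge m_\pm-\ell-2r$. Thus, for every integer $0\le\ell<n/2$,
$$\Delta\le\ell+2+\frac2{\pi^2}\log\frac{17}\delta\,\log\frac{16n}{\ell+1}. \tag{7}$$

### 4.2. A family of examples

We correlate the two ends of the window through real exponentials. Their nodes are spaced geometrically, as in Newman's approximation of $|x|$ [12]. For an integer $k\ge1$ and $h>0$, put
$$\tau_s=e^{h(s-(k+1)/2)},\qquad z_s=\frac{1-\tau_s}{1+\tau_s}\quad(1\le s\le k),\qquad A=e^{h(k-1)/2}.$$
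Let $U_\infty$ have the entries $\sqrt{1-z_s^2}\,z_s^{\,j-1}$, with rows $j\ge1$, columns $s$, and $0^0=1$. Summing a geometric series gives
$$(U_\infty^TU_\infty)_{s,s'}=\frac{2\sqrt{\tau_s\tau_{s'}}}{\tau_s+\tau_{s'}}=\operatorname{sech}\frac{h(s-s')}2. \tag{8}$$

Let $U$ consist of the first $n$ rows of $U_\infty$. Let $U_0$ be obtained from $U$ by setting to zero the rows after the first $p=\lfloor n/3\rfloor$. The rows of $U_\infty$ after the first $p$ form the matrix $U_\infty\operatorname{diag}(z_s^p)$, and $|z_s|\le(A-1)/(A+1)\le e^{-2/A}$. With zero padding, it follows that
$$\|U-U_0\|\le\|U_\infty-U_0\|\le e^{-2p/A}\|U_\infty\|. \tag{9}$$

For $0\le d\le n/3$, let $Y$ be the $n\times d$ matrix whose columns are the indicators of the residue classes modulo $d$, multiplied by $\sqrt{d/n}$. It is absent if $d=0$. With $V=JU$, define
$$T=UV^T+VU^T+YY^T. \tag{10}$$
This matrix is Toeplitz. Indeed, $(YY^T)_{j,l}$ depends only on whether $d$ divides $j-l$, and
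$$(UV^T+VU^T)_{j,l}=\sum_s(1-z_s^2)\big(z_s^{\,n-1+j-l}+z_s^{\,n-1-j+l}\big).$$

Suppose that $F=[U,V,Y]$ has full column rank. We have $T=F\Sigma F^T$, where $\Sigma$ is symmetric and orthogonal, with $k+d$ positive and $k$ negative eigenvalues. So $T$ has $k+d$ positive and $k$ negative eigenvalues, and
$$\sigma_{\min}(F)^2\le|\lambda|\le\|F\|^2\quad\text{for every nonzero eigenvalue }\lambda\text{ of }T. \tag{11}$$

The matrix $J$ permutes the columns of $Y$. If $d_+$ and $d_-$ are the dimensions of the even and odd parts of the range of $Y$, then $d_+-d_-$ is the trace of this permutation and is nonnegative. Moreover,
$$T=\tfrac12(U+V)(U+V)^T-\tfrac12(U-V)(U-V)^T+YY^T,$$
where the columns of $U+V$ are even and those of $U-V$ are odd. On even vectors, $T$ is thus positive semidefinite of rank $k+d_+$. For $m=k+d$, this gives
$$m_+=k+d_+,\qquad m_-=d_-,\qquad \Delta\ge k. \tag{12}$$
Relations (9)–(12) remain valid if $U_\infty$ is multiplied by a positive constant.

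### 4.3. Choice of the parameters

Let $L=\log(1/\delta)$, and assume that $10\le L<n/2$ and $m\le n/3$. We take
$$h=\frac{\pi^2}{L-8},\qquad k=\min\Big\{m,\ 1+\Big\lfloor\frac2h\log\frac nL\Big\rfloor\Big\},\qquad d=m-k,$$
and multiply $U_\infty$ by $\sqrt{h/(4\pi)}$. Appendix B shows that
$$\sigma_{\min}(F)^2\ge14\delta,\qquad\|F\|^2\le4. \tag{13}$$
The rank of $T$ is $m+k<n$, so $\lambda_{m+1}=0$. By (11), $\lambda_m\ge14\delta$ and $\lambda_1-\lambda_n\le8$, and (1) holds with strict inequality. Combining (12) with (7) for $\ell=\lfloor L\rfloor$, we obtain the following result.

**Result 2.** *Let $L=\log(1/\delta)$, with $10\le L<n/2$, and let $1\le m\le n/3$. Then*
$$\min\Big\{m,\ \frac2{\pi^2}(L-8)\log\frac nL\Big\}\le D(n,m,\delta)\le\min\Big\{m,\ \frac2{\pi^2}(L+3)\log\frac{16n}L+L+2\Big\}.$$
*In particular, when $L\to\infty$ and $L/n\to0$, uniformly in $m\le n/3$,*
$$D(n,m,\delta)=(1+o(1))\min\Big\{m,\ \frac2{\pi^2}L\log\frac nL\Big\}.$$

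## 5. Case of fixed signal and noise bands

We now assume (2). In this section, the positive constants $c$ and $C$ may depend on $\nu,a,b,\Lambda$, but not on $m$ or $n$.

### 5.1. Gap narrower than the noise band

Suppose that $b-a<a-\nu$. We use (10) with $k=m$ and $d=0$, without rescaling $U_\infty$. Given a small $\eta>0$, choose $h$ so large that $2\sum_{s\ge1}\operatorname{sech}(hs/2)\le\eta$. By (8), $\|U_\infty^TU_\infty-I\|\le\eta$ for every $m$.

For $n\ge e^{Cm}$, with $C$ large enough in terms of $\eta$, we have $n\ge3m$ and $e^{-2p/A}\le\eta$. The matrices $U_0$ and $JU_0$ occupy disjoint rows. By (9), all singular values of $F$ are therefore $1+O(\eta)$. So $T$ has $m$ eigenvalues $1+O(\eta)$, all even by (12), and $m$ eigenvalues $-1+O(\eta)$. The others vanish.

Choose $\beta$ with
$$b-a<\beta<\min\{a-\nu,\ \Lambda-a\}.$$
If $\eta$ is small enough in terms of the bands, $\Gamma=aI+\beta T$ satisfies (2) and has $\Delta=m$.

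### 5.2. Gap wider than the noise band

In the preceding example, each even eigenvalue above $a$ is accompanied by an odd one about equally far below $a$. A narrow noise band leaves no room for these. We show that it also rules out every other way of producing an imbalance of order $m$.

Suppose that
$$g=(b-a)-(a-\nu)>0,\qquad\text{and put}\quad K=\frac{\Lambda-\nu}g\ge1.$$
Let $T=\Gamma-\nu I$, which is positive semidefinite, and let $a'=a-\nu$. Then $\lambda_m(T)\ge2a'+g$, $\lambda_{m+1}(T)\le a'$ and $\|T\|\le Kg$. Set
$$N=\lceil2mK\rceil,\qquad\ell=\lfloor n/(2N)\rfloor.$$
We claim that the gap survives when the window is shortened by $2\ell$ samples. More precisely, the central section $T'$ satisfies
$$\lambda_m(T')\ge a'+g/2. \tag{14}$$

This is clear if $\ell=0$. Otherwise, let $T''$ be the leading section of order $2\ell$. A dominant unit eigenvector of $T''$ has $N$ translates with disjoint supports in the window. They are orthonormal, and all have the Rayleigh quotient $\|T''\|$ because $T$ is Toeplitz. Ky Fan's inequality gives
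$$N\|T''\|\le\sum_{i=1}^N\lambda_i(T)\le Na'+mKg\le N(a'+g/2).$$

Write $T=B^TB$ with $B=[B_1,B_2]$ square, where $B_1$ has $2\ell$ columns. Then $B_1^TB_1=T''$ and, again by the Toeplitz property, $B_2^TB_2=T'$. Weyl's inequality for $BB^T=B_1B_1^T+B_2B_2^T$ gives
$$2a'+g\le\lambda_m(BB^T)\le(a'+g/2)+\lambda_m(B_2B_2^T).$$
Since $B_2B_2^T$ and $T'$ have the same nonzero eigenvalues, (14) follows.

By interlacing within each parity, $T'$ has at most $m_+$ even and $m_-$ odd eigenvalues above $a'$. By (14), it therefore has exactly $m_+$ even and $m_-$ odd eigenvalues that are at least $a'+g/2$.

We apply Result 1 with $\lambda=a'+g/2$ and $\varepsilon=1/(2K)$. Since $\varepsilon w\le g/2$, we get $m_\mp\ge m_\pm-2r$. Finally, $n/(\ell+1)<2N\le6mK$, so that
$$\Delta\le2+\frac2{\pi^2}\log(34K)\log(96mK). \tag{15}$$
This bound does not involve $n$.

### 5.3. The logarithm cannot be removed

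We construct Toeplitz matrices that are arbitrarily close to projectors and still have an imbalance of order $\log m$. For real $\alpha$, put
$$f_\alpha=n^{-1/2}\big(e^{2\pi i\alpha(j-(n+1)/2)/n}\big)_{1\le j\le n}.$$
For $1\le d\le n$, let $P_d$ be the projector on the $d$ orthonormal vectors $f_\alpha$ with $\alpha=-\frac{d-1}2,-\frac{d-3}2,\dots,\frac{d-1}2$. It is real, symmetric and Toeplitz. As $Jf_\alpha=f_{-\alpha}$, its even rank exceeds its odd rank by $1$ when $d$ is odd, and the two ranks are equal when $d$ is even.

Let $R\ge2$ be an integer, and let $n\ge d_1>\dots>d_q\ge1$ be integers with $d_s\ge Rd_{s+1}$. Put
$$Q_s=P_{d_s},\qquad T_t=\sum_{s=1}^t(-1)^{s-1}Q_s.$$
Appendix C shows that, with an absolute constant $C_0$,
$$\|T_t^2-T_t\|\le C_0R^{-1/4}\qquad(1\le t\le q). \tag{16}$$
Given $0<\eta<1/4$, we can thus fix $R$, independently of $n$ and $q$, so that every $T_t$ is within $\eta$ of one of its spectral projectors $\Pi_t$. These projectors commute with $J$.

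To find their ranks, we use the following fact about orthogonal projectors:
$$\|P+Q-P'\|<\tfrac12\quad\Longrightarrow\quad\operatorname{rank}P'=\operatorname{rank}P+\operatorname{rank}Q. \tag{17}$$
To prove it, write $P+Q=WW^T$, where $W$ lists orthonormal bases of the two ranges. The matrix $W^TW$ has identity diagonal blocks, so its spectrum is symmetric about $1$. Its norm is less than $3/2$, so all its eigenvalues exceed $1/2$. Hence $P+Q$ has exactly $\operatorname{rank}P+\operatorname{rank}Q$ eigenvalues above $1/2$. By Weyl's inequality, this number equals $\operatorname{rank}P'$.

With $\Pi_0=0$, we have $\|\Pi_{t-1}+Q_t-\Pi_t\|\le2\eta$ for odd $t$, and $\|\Pi_t+Q_t-\Pi_{t-1}\|\le2\eta$ for even $t$. Applying (17) within each parity, we find that the even and odd ranks $m_\pm$ of $\Pi_q$ satisfy
$$m_++m_-=\sum_s(-1)^{s-1}d_s,\qquad m_+-m_-=\sum_s(-1)^{s-1}(d_s\bmod2). \tag{18}$$

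Given $m$ and $n\ge2m$, take $q=\max\{1,\lfloor\log m/\log(2R)\rfloor\}$ and
$$d_s=(2R)^{q-s+1}+(s\bmod2)\quad(2\le s\le q),\qquad d_1=m+d_2-d_3+\cdots.$$
Then $m\le d_1\le2m$ and $d_s\ge Rd_{s+1}$ for all $s<q$. By (18), $\Pi_q$ has rank $m$ and
$$m_+-m_-\ge\Big\lfloor\frac{q-1}2\Big\rfloor\ge\frac{\log m}{2\log(2R)}-2.$$
Let $\Gamma$ be the image of $T_q$ under the affine map sending $0$ and $1$ to the midpoints of $[\nu,a]$ and $[b,\Lambda]$. For $\eta$ small enough, $\Gamma$ satisfies (2). Sections 5.1–5.3 together prove the following result.

**Result 3.** *Fix the bands $[\nu,a]$ and $[b,\Lambda]$, with $0<\nu<a<b<\Lambda$.*

*(i) If $b-a<a-\nu$, then $D_{\rm band}(m)=m$ for every $m$. This value is attained at every order $n\ge e^{Cm}$.*

*(ii) If $b-a>a-\nu$, then, with $K=(\Lambda-\nu)/(b-2a+\nu)$,*
$$c\log m-2\le D_{\rm band}(m)\le2+\frac2{\pi^2}\log(34K)\log(96mK).$$
*Examples satisfying the lower bound exist at every order $n\ge2m$.*

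## 6. Consequences for the split Givens algorithm

Let $n$ be even. The unsplit algorithm of [5,14] updates $m(2n-m-1)/2$ angles. When the parities are unknown, the split algorithm can estimate the $s$ leading eigenvectors of each half and retain the $m$ with the largest eigenvalues. It then updates $s(n-s-1)$ angles.

These $2s$ eigenvectors contain the dominant ones if and only if $s\ge\max(m_+,m_-)=(m+\Delta)/2$. The smallest $s$ that is valid for all matrices satisfying (1) is therefore exactly
$$s_*=\frac{m+D(n,m,\delta)}2.$$
When $L\to\infty$, $L/n\to0$ and $m/n\to0$, Result 2 gives the ratio of the split to the unsplit number of angles:
$$\frac12+\frac12\min\Big\{1,\ \frac{2L\log(n/L)}{\pi^2m}\Big\}+o(1). \tag{19}$$
In this regime, splitting without knowledge of the parities saves nothing to first order until $m$ reaches $(2/\pi^2)L\log(n/L)$. It halves the number of angles precisely when $m$ is much larger than this. Under the band condition of Result 3(ii), $s=m/2+O(\log m)$ suffices for $m\ge2$ and every $n$, and the logarithmic excess is necessary.

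The examples also limit the gain in eigenvalue separation. Under the hypotheses of Result 2, let $m\le(2/\pi^2)(L-8)\log(n/L)$. In the example of Section 4.3, $\lambda_1,\dots,\lambda_m$ are then the $m$ leading eigenvalues of the even half. Splitting leaves all the ratios $\lambda_i/\lambda_{i+1}$, $i<m$, unchanged, so the condition stated in Section 6 of [5] fails for each of them.

The eigenvalues in this example can be made distinct, as the deflation procedure assumes. Indeed, (1) holds strictly and $m_\pm$ are locally constant. Symmetric Toeplitz matrices with simple spectrum are dense, because their discriminant is a polynomial that does not vanish on the nondiagonal tridiagonal ones.

## 7. Conclusion

We have determined how unevenly the dominant eigenspace of a real Toeplitz covariance matrix can split into even and odd parts. For a relative gap $e^{-L}$, with $L\to\infty$, $L=o(n)$ and $m\le n/3$, the worst imbalance is asymptotic to $\min\{m,(2/\pi^2)L\log(n/L)\}$. For fixed bands and unrestricted order, it drops from $m$ to order $\log m$ when the gap becomes wider than the noise band.

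We have not determined the exact coefficient of $\log n$ for fixed $\delta$, nor the behaviour at the threshold $b-a=a-\nu$ itself. The block-structured matrices of the spatio-temporal case are not covered.

## Appendix A. Proof of the relation (3)

We use Nehari's theorem [11]: if the Hankel matrix $(h_{j+l-1})_{j,l\ge1}$ has norm $M$, there is a function $\psi$ with $\|\psi\|_\infty\le M$ whose Fourier coefficient of index $-s$ is $h_s$ for every $s\ge1$.

Let $T=(t_{j-l})$. The function
$$S_0(\omega)=\sum_{|k|<n}(1-|k|/n)\,t_ke^{ik\omega}$$
is a Rayleigh quotient of $T$, so $|S_0|\le\|T\|$.

Put $h_s=(1-s/n)t_{n-s}$ for $1\le s\le n$, and $h_s=0$ for $s>n$. The nonzero part of the associated Hankel matrix is the entrywise product of $JT$ with
$$\Big(1-\frac{j+l-1}n\Big)_+=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_n(\theta)\,e^{i(j+l-1)\theta}\,d\theta,$$
where $\Phi_n$ is the Fejér kernel, which is nonnegative with mean one. This product is an average of matrices obtained from $JT$ by diagonal unitary multiplications on both sides. Its norm is thus at most $\|T\|$.

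Take $\psi$ from Nehari's theorem and put $\varphi=e^{in\omega}\psi$. The Fourier coefficients of $\varphi$ vanish for $k<0$ and equal $(k/n)t_k$ for $0\le k<n$. So $S=S_0+\varphi+\bar\varphi$ is real, is bounded by $3\|T\|$, and has the coefficients $t_k$ for $|k|<n$. This gives (3).

## Appendix B. Proof of the relation (13)

The eigenvalues of the Toeplitz matrix (8) lie between the extreme values of its symbol. By Poisson summation, this symbol is
$$\sum_{s\in\mathbb Z}\operatorname{sech}\frac{hs}2\,e^{is\theta}=\frac{2\pi}h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi j)}h.$$
For $|\theta|\le\pi$, the term $j=0$ is at least $(2\pi/h)e^{-\pi^2/h}$. Comparison with an integral bounds the left side by $1+2\pi/h$, which is at most $4\pi/h$ because $h\le\pi^2/2<2\pi$. After the rescaling of Section 4.3, the spectrum of $U_\infty^TU_\infty$ therefore lies in $[\kappa,1]$, where
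$$\kappa=\tfrac12e^{-\pi^2/h}=\tfrac12e^8\delta\ge1400\,\delta.$$

The choice of $k$ gives $A\le n/L$. Also $p\ge n/4$, since $n>20$. So (9) gives
$$\|U-U_0\|\le\|U_\infty-U_0\|\le e^{-L/2}\le\sqrt\kappa/20,\qquad\sigma_{\min}(U_0)\ge0.95\sqrt\kappa.$$

If $d\ge1$, we have $\|Y\|^2\le(d/n)\lceil n/d\rceil\le2$. Hence $\|F\|^2\le1+1+2=4$. The rows $p+1,\dots,n-p$ are at least $n/3$ in number. They contain each residue modulo $d$ at least $\lfloor n/(3d)\rfloor\ge n/(6d)$ times.

Let $F_0=[U_0,JU_0,Y]$ and $v=U_0\xi+JU_0\xi'+Y\zeta$. Only $Y\zeta$ contributes to these middle rows, so $\|\zeta\|^2\le6\|v\|^2$. Since $U_0$ and $JU_0$ occupy disjoint rows,
$$0.95^2\kappa\,(\|\xi\|^2+\|\xi'\|^2)\le\|v-Y\zeta\|^2\le(1+\sqrt{12})^2\|v\|^2.$$
As $\kappa\le1$, it follows that $\|\xi\|^2+\|\xi'\|^2+\|\zeta\|^2\le29\|v\|^2/\kappa$. The same bounds hold for $d=0$, with $\zeta$ omitted. Finally,
$$\sigma_{\min}(F)\ge\sigma_{\min}(F_0)-\sqrt2\,\|U-U_0\|\ge\Big(\frac1{\sqrt{29}}-\frac{\sqrt2}{20}\Big)\sqrt\kappa\ge\frac{\sqrt\kappa}{10},$$
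which gives (13).

## Appendix C. Proof of the relation (16)

Here $C$ denotes absolute constants. We expand $T_t^2$ and use the identity $1+2\sum_{s<s'}(-1)^{s+s'}=(-1)^{s'-1}$, valid for each fixed $s'$. This gives
$$T_t^2-T_t=-(E+E^T),\qquad E=\sum_{s<s'\le t}(-1)^{s+s'}(I-Q_s)Q_{s'}.$$
If $d_s$ and $d_{s'}$ have the same parity, the ranges are nested and the term vanishes. We divide the other terms into two sums according to the parity of $d_s$, and bound either sum $E'$.

The vectors $f_\alpha$ with $\alpha\in(-n/2,n/2]$ form one orthonormal basis when $\alpha$ runs over $\mathbb Z$, and another when it runs over $\mathbb Z+\frac12$. We index the rows of $E'$ by the basis $(f_\alpha)$ that diagonalizes its factors $Q_s$, and the columns by the other basis $(f_\beta)$.

Put $x=2|\alpha|$ and $y=2|\beta|+1$. The entry $(\alpha,\beta)$ is $f_\alpha^*f_\beta$ times a signed count of pairs $(s,s')$, all of which satisfy
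$$y\le d_{s'}<d_s<x.$$
It thus vanishes unless $x\ge Ry$. In that case, the number of pairs is at most $(1+\log_2(x/y))^2\le C(x/y)^{1/4}$. We also have $|\beta|\le|\alpha|/2$, so $x/4\le|\alpha-\beta|\le3n/4$, and
$$|f_\alpha^*f_\beta|=\frac1{n\,|\sin(\pi(\alpha-\beta)/n)|}\le\frac5x.$$
Consequently,
$$|E'_{\alpha\beta}|\le C\,x^{-3/4}y^{-1/4}\,\mathbf 1_{\{x\ge Ry\}}.$$

After discarding the zero row $\alpha=0$ if it is present, $x$ and $y$ are positive integers, each value being taken at most twice. Summation gives
$$\sum_\beta|E'_{\alpha\beta}|\,y^{-1/2}\le CR^{-1/4}x^{-1/2},\qquad\sum_\alpha|E'_{\alpha\beta}|\,x^{-1/2}\le CR^{-1/4}y^{-1/2}.$$
Schur's test yields $\|E'\|\le CR^{-1/4}$, and (16) follows.
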